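# Expected Sarsa(λ) with Multiscale Control Variate: The Fastest Forgetting Compatible with Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant step-size lets a temporal difference (TD) method forget old data, and on independent data its averaged iterate still converges at rate $\mathcal O(1/T)$. On a Markov trajectory the average is biased, and the standard corrections shrink the bias without removing it. We determine how fast any algorithm can forget and still converge.

For policy evaluation with linear function approximation, suppose that data older than $n$ steps have influence $o(1/n)$ on the iterate. We prove that the average is then inconsistent on a four-state problem whose data are arbitrarily close to independent. This excludes every exponentially forgetting method.

Conversely, we combine a constant step-size gradient $\mathtt{Expected~Sarsa}(\lambda)$ with a multiscale control variate. Old data then have influence $\mathcal O(\tau/n)$ on every data stream, where $\tau$ bounds the mixing time. Step $t$ costs $\mathcal O(p\log t)$ for $p$ features. The average converges at rate $\mathcal O(\tau/T)$, with the same first-order error as least-squares TD. The forgetting rate $\tau/n$ is optimal in both $n$ and $\tau$. For tabular control, the optimal rate is $1/\sqrt n$.

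## 1 Introduction

Constant step-sizes are standard in reinforcement learning because they keep the learner responsive. The effect of old data fades at a rate that does not depend on how long the learner has been running. One would like to keep this property and also recover the exact solution by averaging the iterates.

Yang et al. (2019) aim at this combination. They propose the gradient method $\mathtt{GES}(\lambda)$ and state an $\mathcal O(1/T)$ rate for its average under constant step-sizes. Their proof treats the expected recursion. For sampled linear recursions, such a rate holds on independent data (Lakshminarayanan and Szepesvári 2017). On a Markov trajectory, the limit generally has a bias proportional to the step-size (Huo, Chen, and Xie 2022; Lauand, Kontoyiannis, and Meyn 2023). Extrapolation over several step-sizes reduces it to higher order.

These results concern particular recursions. They leave open whether a better one, perhaps with a control variate, momentum or a replay buffer, could have no bias at all. We answer this question for arbitrary algorithms.

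### Contributions

- We prove that no algorithm that forgets at rate $o(1/n)$ has a consistent average for TD learning with function approximation (Theorem 3). The algorithm may be nonlinear, randomized and time-varying, with unlimited computation.
- We construct an algorithm that forgets at rate $\mathcal O(\tau/n)$ and whose average converges at rate $\mathcal O(\tau/T)$ (Theorem 4). Its forgetting matches the lower bound up to a constant factor.
- We show that the corresponding threshold for optimal action values is $1/\sqrt n$ (Theorem 2).

## 2 Preliminary and Some Notations

**Reinforcement Learning.** A behavior policy $\mu$ generates a trajectory $\{S_t,A_t,R_{t+1}\}_{t\ge1}$ in a finite Markov decision process (MDP), with $|R_{t+1}|\le1$ and discount $\gamma\in(0,1)$. The target policy is $\pi$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. Let $\mathcal F_t$ be the history through $S_{t+1}$. Norms are Euclidean, or Frobenius for matrices. Time intervals are intervals of integers.

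**Policy Evaluation.** Let $\phi_t=\phi(S_t,A_t)\in\mathbb R^p$ with $\|\phi\|\le1$, and let $\bar\phi_{t+1}=\mathbb E_\pi[\phi(S_{t+1},\cdot)]$. The learner observes $O_t=(A_t,\phi_t,\rho_t,R_{t+1},\bar\phi_{t+1})$. For $\lambda\in[0,1]$ and $e_0=0$, put
$$e_t=\gamma\lambda\rho_te_{t-1}+\phi_t,\qquad \hat A_t=e_t(\gamma\bar\phi_{t+1}-\phi_t)^\top,\qquad \hat b_t=R_{t+1}e_t.$$
Let $X_t=(\hat A_t,\hat b_t)$ have long-run mean $X^*=(A,b)$. The target is the TD fixed point $\theta^*=-A^{-1}b$. The $\mathtt{GES}(\lambda)$ update is
$$\omega_{t+1}=\omega_t+\beta(\hat A_t\theta_t+\hat b_t-\phi_t\phi_t^\top\omega_t),\qquad \theta_{t+1}=\theta_t-\alpha\hat A_t^\top\omega_t.\tag{1}$$

Fix $\bar\beta\in[\gamma\lambda,1)$ and $\sigma\in(0,1/4]$. We assume that $\gamma\lambda\rho_t\le\bar\beta$, so the trace is bounded, and that the smallest singular value of $A$ is at least $\sigma$.

**Tabular Control.** Here $O_t=(S_t,A_t,R_{t+1},S_{t+1})$, and $\theta^*=q^*$ is the optimal action-value function. The vector $X_t$ lists the quantities $\mathbf 1\{(S_t,A_t,S_{t+1})=(s,a,s')\}$ and $R_{t+1}\mathbf 1\{(S_t,A_t)=(s,a)\}$, and $X^*$ is its long-run mean. Every pair $(s,a)$ has long-run frequency at least $\xi_0>0$.

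Throughout, $C$ denotes a constant that may change from line to line. It depends only on $(\bar\beta,\sigma)$ for evaluation, and on $(\gamma,\xi_0,|\mathcal S|,|\mathcal A|)$ for control.

**Assumption 1 (Mixing).** For an integer $\tau\ge2$ and all $s\ge0$, $n\ge1$,
$$\Big\|\sum_{t=s+1}^{s+n}\big(\mathbb E[X_t|\mathcal F_s]-X^*\big)\Big\|\le\tau .$$

For either task, $\mathcal P(\tau)$ is the class of problems satisfying these conditions. An ergodic behavior chain satisfies Assumption 1 from any initial state, with $\tau$ at most $C$ times its mixing time (Appendix A).

For an interval $I$, let $\mathrm{osc}(I)$ be the maximum of $\|\sum_{t\in J}(X_t-X^*)\|$ over intervals $J\subseteq I$.

**Lemma 1.** There is $\nu=C\tau$ such that, on $\mathcal P(\tau)$ and for every $I=(s,s+n]$,
$$\mathbb E\big[\exp\big(\mathrm{osc}(I)^2/(\nu n)\big)\,\big|\,\mathcal F_s\big]\le2 .$$

*Proof.* See Appendix A.

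**Forgetting.** A *learner* outputs $\theta_t$ as an arbitrary measurable function of $t$, of $O_1,\dots,O_t$, and of an independent seed $U$. Let $\bar\theta_T=\frac1T\sum_{t\le T}\theta_t$.

- The learner is *consistent* on a class if, on every problem in it, $\sup_t\mathbb E\|\theta_t\|^2<\infty$ and $\bar\theta_T\to\theta^*$ in probability.
- It *forgets at rate $v$* on a class if, for all large $n$ and all $t\ge n$, there is a function $G_{t,n}$ of $(O_{t-n+1},\dots,O_t,U)$ such that $\|\theta_t-G_{t,n}\|_{L^2}\le v(n)$ on every problem in the class.
- It *forgets surely* at rate $v$ if changing $O_1,\dots,O_{t-n}$ never moves $\theta_t$ by more than $v(n)$.

A typical $G_{t,n}$ is the same algorithm restarted $n$ steps ago. Sure forgetting implies forgetting, by replacing the old observations with a fixed string. Our upper bounds use the stronger notion and our lower bounds use the weaker one.

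## 3 Multiscale Control Variate

In this section we turn an estimator computed on blocks of data into a learner that both forgets and converges. We then apply the construction to tabular control.

### MCV Algorithm

Fix an integer $n_0\ge\tau$, which plays the role of an inverse step-size, and let $n_k=2^kn_0$. The *blocks* of level $k\ge0$ are
$$B=(jn_k,(j+1)n_k],\qquad j\ge2 .$$
The *window* of $B$ is $I_B=((j-1)n_k,(j+2)n_k]$. The block is *active* at times $t\in((j+2)n_k,(j+3)n_k]$, just after its window closes. A block of level $k\ge1$ has two halves $B',B''$. They are blocks of level $k-1$, and their windows lie in $I_B$.

A *block estimator* computes a vector $g_B$, with $\|g_B\|\le C$, from the observations in $I_B$. Let $a\in\{1/2,1\}$. We call the estimator *$(a,K)$-accurate* if each problem in $\mathcal P(\tau)$ has a linear map $\Psi$, of operator norm at most $C$, such that
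$$\|g_B-\ell_B\|\le K|B|^{-a}(1+\zeta_B^2),\tag{2}$$
where
$$\psi_t=\Psi(X_t-X^*),\qquad \ell_B=\theta^*+\frac1{|B|}\sum_{t\in B}\psi_t,\qquad \zeta_B=\frac{\mathrm{osc}(I_B)}{\sqrt{\nu|B|}} .$$

Let $\Pi_\varrho$ be the projection onto the centered ball of radius $\varrho$, and let $c_0=12000$. We have not optimized constants. At level $0$, put $\kappa_B=\tilde\theta_B=g_B$. At higher levels, put
$$\check\theta_B=\tfrac12(\tilde\theta_{B'}+\tilde\theta_{B''}),\qquad \kappa_B=\Pi_{c_0K|B|^{-a}}(g_B-\check\theta_B),\qquad \tilde\theta_B=\check\theta_B+\kappa_B.\tag{3}$$
The multiscale control variate ($\mathtt{MCV}$) learner outputs
$$\theta_t=\sum_{B\text{ active at }t}\kappa_B.\tag{4}$$

If $B_0,\dots,B_k$ are the active blocks, then (4) can be rearranged as
$$\theta_t=\tilde\theta_{B_k}+\underbrace{\sum_{i<k}\big(\tilde\theta_{B_i}-\check\theta_{B_{i+1}}\big)}_{\text{control variate}} .$$
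The first term uses a window of length comparable to $t$, so it is accurate but has a long memory. On stationary data, the second term has mean zero. Its purpose is to cancel the dependence of the first term on old data.

**Theorem 1 (Forgetting and Averaging of $\mathtt{MCV}$).** Suppose that $g_B$ is $(a,K)$-accurate.

**(I)** The iterates are bounded, and they forget surely at rate $16c_0Kn^{-a}$ for $n\ge4n_0$.

**(II)** On $\mathcal P(\tau)$, for $t>4n_0$,
$$\|\theta_t-\theta^*\|_{L^2}\le C\big(\sqrt{\tau/n_0}+Kn_0^{-a}\big).$$

**(III)** On $\mathcal P(\tau)$, for all $T$,
$$\Big\|\sum_{t\le T}(\theta_t-\theta^*-\psi_t)\Big\|_{L^2}\le C\Big(n_0+K\sum_{k:\,n_k\le T}n_k^{1-a}\Big).$$

*Proof.* See Appendix B.

**Remark 1.** The projection in (3) gives (I), and it is the difficulty in (III). An error cut off at one level is passed to the next, where the allowed correction is smaller. Such errors can occur at every level. The proof shows that they do not accumulate.

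### Tabular Control

Let $g_B$ be the optimal action-value function of the empirical MDP built from the transitions in $B$. Set $g_B=0$ if some pair is unvisited.

**Theorem 2 (Control).**

**(I)** With this estimator, $a=1/2$ and $K=C\sqrt\tau$, the $\mathtt{MCV}$ learner forgets surely at rate $C\sqrt{\tau/n}$ for $n\ge4n_0$. On $\mathcal P(\tau)$,
$$\mathbb E\|\bar\theta_T-q^*\|^2\le C\big(\tau/T+n_0^2/T^2\big).$$

**(II)** There is a family of problems with one state, two actions and independent data on which every consistent learner that forgets at rate $v$ satisfies
$$\limsup_{n\to\infty}\sqrt n\,v(n)\ge\frac{\gamma}{80(1-\gamma)} .$$

*Proof.* See Appendices C and D.

## 4 Gradient Expected Sarsa(λ)

The obstruction in Theorem 2 comes from the kink of the maximum. The TD fixed point is a smooth function of $(A,b)$, and on independent data it can be learned with exponential forgetting. We first show that arbitrarily weak hidden dependence makes this impossible. We then give an algorithm with the best remaining rate.

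### Inconsistency of Fast Forgetting

**A Hard Example.** Let $(Z_i)$ be a stationary symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[Z_{i+1}|Z_i]=rZ_i$. Given $Z$, draw independent bits $Y_i\in\{0,1\}$ with
$$\mathbb P(Y_i=1|Z)=u+\epsilon\sqrt{u(1-u)}\,Z_i,\qquad u\in[\tfrac14,\tfrac34],\quad \epsilon\in[0,\tfrac12],\quad r\in[0,1).\tag{5}$$
The state holds each pair $(Z_i,Y_i)$ for $h$ steps, using a counter with a uniform initial phase. For $h=1$ there are four states.

The actions $\pm1$ do not affect transitions, and $\pi=\mu$ is uniform. The reward is $R_{t+1}=A_t$. The scalar feature is $\phi_t=A_ty_t$, where $y_t=(1+Y)/2$ and $Y$ is the current bit. Then $\bar\phi=0$. For every $\gamma$ and $\lambda$,
$$A=-\frac{1+3u}4,\qquad b=\frac{1+u}2,\qquad \theta^*=f(u):=\frac{2(1+u)}{1+3u}.$$

For $\delta\in(0,1/2]$, let $\mathcal H(h,\delta)$ be the family of these problems with $\epsilon,r\le\delta$. It is contained in $\mathcal P(2h)$.

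**Theorem 3 (Lower Bound).**

**(I)** For any $h\ge1$ and $\delta\in(0,1/2]$, a learner that is consistent and forgets at rate $v$ on $\mathcal H(h,\delta)$ satisfies
$$\limsup_{n\to\infty}n\,v(n)\ge h/24 .$$
In particular, on $\mathcal P(\tau)$ every consistent learner has $\limsup_n n\,v(n)\ge\tau/72$.

**(II)** A learner that is consistent and forgets at rate $v$ on $\bigcup_\tau\mathcal P(\tau)$ has $v(n)\ge1/40$ for all large $n$.

*Proof.* See Appendices C and E.

**Remark 2.** Part (I) excludes every recursion that has bounded second moments and forgets its initial state exponentially in mean square, uniformly on $\mathcal H(1,\delta)$. Adding extrapolation, momentum, a finite replay buffer or a target network cannot give consistency while this property holds. Part (II) shows that a bound on the mixing time is necessary.

**Remark 3.** Take $\lambda=0$ and $\alpha=\beta\in(0,1)$ in (1). On the example, this satisfies the step-size condition of Yang et al. (2019). The linear part of the update of $(\theta,\omega)$ is
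$$I+\alpha y_t^2\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.$$
These matrices share an eigenbasis, and their eigenvalues have squared modulus $1-\alpha y_t^2+\alpha^2y_t^4<1$. So the iterates are bounded and forget exponentially. By Theorem 3, the average is inconsistent on some member of $\mathcal H(1,\delta)$. The $\mathcal O(1/T)$ statement therefore fails for the sampled recursion.

### Convergent Algorithm

To match Theorem 3, we need a $(1,C\tau)$-accurate block estimator that stores only vectors. We use a mini-batch form of (1), with $\beta=1$ and the identity in place of $\phi_t\phi_t^\top$. Put
$$D=3/(1-\bar\beta),\qquad \alpha=D^{-2},\qquad \eta=\sqrt{1-\sigma^2/D^2}.$$

> **Subroutine** $\mathtt{Solve}(c_t,\varrho)$ on $n$ consecutive samples.
>
> Let $m_i=\lfloor(1-\eta)\eta^in/2\rfloor$, and let $N$ be the first index with $m_N=0$. Start from $x=0$. For $i=N-1,\dots,0$:
> 1. Let $\omega$ be the mean of $\hat A_tx+c_t$ over the next $m_i$ samples.
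> 2. Let $d$ be the mean of $\hat A_t^\top\omega$ over the following $m_i$ samples.
> 3. Set $x\leftarrow\Pi_\varrho(x-\alpha d)$.
>
> Return $x$. At most $n$ samples are used.

> **Algorithm 1: $\mathtt{GES}(\lambda)$-$\mathtt{MCV}$.**
>
> For each block $B$, start a separate trace from zero at the beginning of $I_B$.
> 1. On the first third of $I_B$, compute $\theta^0=\mathtt{Solve}(\hat b_t,D/\sigma)$.
> 2. On $B$, compute the mean $\Delta$ of $\hat A_t\theta^0+\hat b_t$.
> 3. On the last third of $I_B$, compute $g_B=\theta^0+\mathtt{Solve}(\Delta,\|\Delta\|/\sigma)$.
>
> Output $\theta_t$ by (3) and (4), with $a=1$ and $K=C\tau$.

### Convergence Analysis

**Theorem 4 (Convergence of Algorithm 1).**

**(I)** At step $t\ge2$, Algorithm 1 uses $\mathcal O(p\log t)$ time and memory. It forgets surely at rate $C\tau/n$ for $n\ge4n_0$.

**(II)** On $\mathcal P(\tau)$, we have $\mathbb E\|\theta_t-\theta^*\|^2\le C\tau/n_0$ for every $t>4n_0$.

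**(III)** On $\mathcal P(\tau)$,
$$\bar\theta_T-\theta^*=-\frac1T\sum_{t\le T}A^{-1}(\hat A_t\theta^*+\hat b_t)+\mathcal E_T,\qquad \|\mathcal E_T\|_{L^2}\le C\,\frac{n_0+\tau\log T}{T}.$$
In particular, $\mathbb E\|\bar\theta_T-\theta^*\|^2=\mathcal O(\tau/T)$.

*Proof.* See Appendix F.

**Remark 4.** The leading term in (III) is also the leading term of least-squares TD($\lambda$) computed on the whole trajectory. So forgetting costs nothing in asymptotic covariance. The proof of (II) uses only the last $4n_0$ observations, so its bound holds again $4n_0$ steps after an abrupt change to another problem in $\mathcal P(\tau)$.

### Related Works and Comparison

Huo, Chen, and Xie (2022) expand the Markov bias in powers of $\alpha$ and cancel finitely many terms by Richardson–Romberg extrapolation. Their later work (2023) identifies special structures with zero bias. Madhusudanarao and Singh (2026) study bias and extrapolation for two-timescale methods, including gradient-corrected TD. Zhang et al. (2024) find a bias of order $\sqrt\alpha$ for nonsmooth recursions such as Q-learning. Decaying step-sizes give convergence (Liu, Chen, and Zhang 2025), but their memory grows with time. To our knowledge, neither a lower bound for all forgetting algorithms nor a matching algorithm was known. Table 1 summarizes the comparison.

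| Method | Data | Forgetting | Averaged iterate |
|---|---|---|---|
| Constant step-size | independent | exponential | squared error $\mathcal O(1/T)$ |
| Constant step-size | Markov | exponential | bias of order $\alpha$ |
| Extrapolation over $m$ step-sizes | Markov | exponential | bias $\mathcal O(\alpha^m)$ |
| Decaying step-size | Markov | not uniform in time | consistent |
| **Any learner (Theorem 3)** | Markov | $o(1/n)$ | **inconsistent** |
| **Algorithm 1 (Theorem 4)** | Markov | $\mathcal O(\tau/n)$ | **squared error** $\mathcal O(\tau/T)$ |

*Table 1: Forgetting and convergence for linear policy evaluation.*

Several ingredients come from earlier work.

- Comparing an estimate with the mean of its half-sample estimates goes back to Quenouille (1949). Blanchet and Glynn (2015) telescope such differences to obtain unbiased estimators from independent samples. Dorfman and Levy (2022) use multilevel estimators on Markov data.
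- Steps 2 and 3 of Algorithm 1 are Le Cam's one-step correction.
- The error recursion in Appendix B has the form studied by Derrida and Retaux (2014). We bound it by counting subtrees, as for greedy lattice animals (Cox et al. 1993).
- For independent coins, Nacu and Peres (2005) and Holtz, Nazarov, and Peres (2011) relate the speed of exact simulation to the smoothness of the target. Theorem 2(II) is an inverse theorem of that kind, and is related to Hirano and Porter (2012). For independent coins, analytic targets allow exponential speed. Theorem 3 shows that under hidden dependence, smoothness stops helping at rate $1/n$.

## 5 Conclusion

A TD learner on Markov data can forget uniformly and still have an average that converges at rate $\mathcal O(1/T)$. The fastest possible forgetting is of order $\tau/n$ for linear policy evaluation and $1/\sqrt n$ for tabular control. Our evaluation algorithm requires bounded traces and known bounds on mixing and conditioning. Its constants are large, and we have not tested it numerically. The lower bound proves inconsistency but does not quantify the bias.

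## References

- Blanchet, J., and Glynn, P. 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Cox, J. T.; Gandolfi, A.; Griffin, P.; and Kesten, H. 1993. Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* 3.
- Derrida, B., and Retaux, M. 2014. The depinning transition in presence of disorder: A toy model. *J. Stat. Phys.* 156.
- Dorfman, R., and Levy, K. 2022. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.
- Hirano, K., and Porter, J. 2012. Impossibility results for nondifferentiable functionals. *Econometrica* 80.
- Holtz, O.; Nazarov, F.; and Peres, Y. 2011. New coins from old, smoothly. *Constr. Approx.* 33.
- Huo, D.; Chen, Y.; and Xie, Q. 2022. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
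- Huo, D.; Chen, Y.; and Xie, Q. 2023. Effectiveness of constant stepsize in Markovian LSA and statistical inference. arXiv:2312.10894.
- Lakshminarayanan, C., and Szepesvári, C. 2017. Linear stochastic approximation: Constant step-size and iterate averaging. arXiv:1709.04073.
- Lauand, C. K.; Kontoyiannis, I.; and Meyn, S. 2023. The case for and against fixed step-size: Stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944.
- Liu, S. D.; Chen, S.; and Zhang, S. 2025. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26.
- Madhusudanarao, A. Ch., and Singh, R. 2026. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.
- Nacu, Ş., and Peres, Y. 2005. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
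- Quenouille, M. 1949. Approximate tests of correlation in time-series. *J. R. Stat. Soc. B* 11.
- Yang, L.; Zhang, Y.; Wen, J.; Zheng, Q.; Li, P.; and Pan, G. 2019. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058.
- Zhang, Y.; Huo, D.; Chen, Y.; and Xie, Q. 2024. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*.

## Appendix A: Mixing and Proof of Lemma 1

**Assumption 1 for ergodic chains.** Let $d(j)$ be the worst-case total variation distance to stationarity after $j$ steps. For evaluation, expand the trace to write $X_t$ as a sum over lags $l$. The term of lag $l$ has norm at most $3\bar\beta^l$ and depends only on the trajectory from time $t-l$ onward.

If $l<t-s$, its conditional mean given $\mathcal F_s$ is within $6\bar\beta^ld(t-l-s-1)$ of its stationary mean. Each remaining lag contributes at most $6\bar\beta^l$. Summing over $l$ and $t$ gives $C(1+\sum_jd(j))$, which is at most $C$ times the mixing time. For control, only lag zero is present.

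**Proof of Lemma 1.** We use Theorem 3.5 of Pinelis (1994): a Hilbert-space martingale with increments bounded by $b_i$ satisfies
$$\mathbb P\big(\max_i\|M_i-M_0\|\ge x\big)\le2\exp\Big(-\frac{x^2}{2\sum_ib_i^2}\Big).$$

Since $\|X_t\|\le C$, the case $n\le\tau$ follows from $\mathrm{osc}(I)\le Cn\le C\sqrt{\tau n}$. For $n>\tau$, put
$$\Sigma_j=\sum_{t=s+1}^{s+j}(X_t-X^*),\qquad t_i=\min(i\tau,n),\qquad M_i=\mathbb E[\Sigma_n|\mathcal F_{s+t_i}].$$
Assumption 1 gives $\|M_i-\Sigma_{t_i}\|\le\tau$. So $M$ has at most $2n/\tau$ increments, each of norm at most $C\tau$. Moreover,
$$\mathrm{osc}(I)\le2\max_j\|\Sigma_j\|\le2\max_i\|M_i-M_0\|+C\tau .$$
Hence $\mathbb P\big(\mathrm{osc}(I)\ge C(1+x)\sqrt{\tau n}\,\big|\,\mathcal F_s\big)\le2e^{-x^2}$ for all $x\ge0$. Integrating this tail proves the lemma. ∎

## Appendix B: Proof of Theorem 1

**Part (I).** At each time, each level has at most one active block. The projection radii are summable, so the iterates are bounded.

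If $B$ is active at $t$, then $\kappa_B$ depends only on the observations in $I_B\subseteq(t-4|B|,t]$. Changing $O_1,\dots,O_{t-n}$ therefore affects only levels with $n_k>n/4$. For $n\ge4n_0$, these levels have $k\ge1$. The total change is at most
$$2\sum_{n_k>n/4}c_0Kn_k^{-a}\le\frac{2\cdot4^a}{1-2^{-a}}\,c_0Kn^{-a}\le16c_0Kn^{-a}.$$

**Part (II).** Let $B$ be the active block of level $0$. Then $\|\theta_t-g_B\|\le CKn_0^{-a}$. By (2) and Lemma 1, $\|g_B-\ell_B\|_{L^2}\le CKn_0^{-a}$ and $\|\ell_B-\theta^*\|_{L^2}\le C\sqrt{\tau/n_0}$. Add the three bounds.

Part (III) rests on the following lemma.

**Lemma 2.** Let $x_B=|B|^a\|\tilde\theta_B-\ell_B\|/K$ and $\hat x_B=(x_B-c_0/4)_+$. Then $\mathbb E\exp(\hat x_B/750)\le2$ for every block $B$.

*Proof.* **Step 1: a recursion on the tree of blocks.** Let $B$ have level at least $1$. Since $\ell_B=\frac12(\ell_{B'}+\ell_{B''})$,
$$|B|^a\|\check\theta_B-\ell_B\|/K\le2^{a-1}(x_{B'}+x_{B''})\le x_{B'}+x_{B''}.$$
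So in all cases $x_B\le x_{B'}+x_{B''}+c_0$.

Call $B$ *bad* if $\zeta_B^2>z:=c_0/4-1=2999$. Suppose that $B$ is not bad, and measure distances in units of $K|B|^{-a}$. By (2), $g_B$ is within $c_0/4$ of $\ell_B$. The update (3) either reaches $g_B$ or moves a distance $c_0$ straight toward it. Therefore
$$x_B\le\max\{c_0/4,\ x_{B'}+x_{B''}-c_0/2\}.$$

Set $w_B=\frac32c_0\mathbf 1\{B\text{ is bad}\}$ at levels $k\ge1$, and $w_B=1+\zeta_B^2$ at level $0$. The two bounds above, and (2) at level $0$, give
$$\hat x_B\le\big(\hat x_{B'}+\hat x_{B''}+w_B-c_0/4\big)_+ ,$$
where the terms for halves are absent at level $0$. By induction,
$$\hat x_B\le\max_{\mathcal T}\sum_{Q\in\mathcal T}(w_Q-c_0/4).\tag{6}$$
The maximum is over the empty set and all subtrees rooted at $B$. The number of such subtrees with $m$ nodes is at most the Catalan number, and hence at most $4^m$.

**Step 2: the weight of one subtree.** Fix $\mathcal T$ with $m$ nodes. The endpoints of its windows cut $I_B$ into at most $2m$ intervals $J$. For $t\in J$, put $\varphi(t)=\mathrm{osc}(J)/(\sqrt\nu|J|)$, and let
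$$\Phi=\sum_t\varphi(t)^2=\sum_J\frac{\mathrm{osc}(J)^2}{\nu|J|}.$$
Successive conditioning and Lemma 1 give $\mathbb Ee^\Phi\le4^m$. Since $\mathrm{osc}$ is subadditive over partitions, every $Q\in\mathcal T$ satisfies
$$\zeta_Q\sqrt{|Q|}\le\sum_{t\in I_Q}\varphi(t).\tag{7}$$
Each window has length $3|Q|$, and each time lies in at most three windows per level. By Cauchy–Schwarz, the level-$0$ nodes of $\mathcal T$ satisfy $\sum\zeta_Q^2\le9\Phi$.

If $Q$ is bad, the right side of (7) exceeds $\sqrt{z|Q|}$. Times with $\varphi(t)\le\frac16\sqrt{z/|Q|}$ contribute at most half of that amount. Thus
$$1\le\frac{2}{\sqrt{z|Q|}}\sum_{t\in I_Q}\varphi(t)\,\mathbf 1\Big\{|Q|^{-1/2}<\frac{6\varphi(t)}{\sqrt z}\Big\}.$$
Sum this over the bad nodes of $\mathcal T$. For fixed $t$, the values $|Q|^{-1/2}$ form a geometric sequence over levels. The number of bad nodes is therefore at most
$$\frac{2\cdot3\cdot6}{1-2^{-1/2}}\cdot\frac\Phi z\le\frac{123\,\Phi}{z}.$$
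It follows that
$$\sum_{Q\in\mathcal T}w_Q\le m+9\Phi+18000\cdot\frac{123}{2999}\,\Phi\le m+750\,\Phi .$$

**Step 3: summing over subtrees.** By (6),
$$\mathbb E\exp(\hat x_B/750)\le1+\sum_{m\ge1}4^m\cdot4^m\,e^{-2999m/750}\le2.\qquad∎$$

**Part (III).** By (3) and induction on the level,
$$|B|\tilde\theta_B=\sum_{\text{blocks }Q\subseteq B}|Q|\kappa_Q.\tag{8}$$
Let $\mathcal D$ be the set of blocks contained in $[1,T]$. Only these can be active by time $T$. At each level, all but at most two of them have been active for their full length. Hence
$$\Big\|\sum_{t\le T}\theta_t-\sum_{B\in\mathcal D}|B|\kappa_B\Big\|\le Cn_0+2c_0K\sum_{n_k\le T}n_k^{1-a}.$$

By (8), the second sum on the left equals $\sum|B|\tilde\theta_B$ over the maximal blocks of $\mathcal D$. There are at most three of these per level: those with $j=2,3$, and one whose parent extends beyond $T$. They are disjoint and cover all but at most $3n_0$ points of $[1,T]$.

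By Lemma 2, each $|B|\tilde\theta_B$ is within $CK|B|^{1-a}$ of $\sum_{t\in B}(\theta^*+\psi_t)$ in $L^2$. The uncovered points contribute at most $Cn_0$. This proves (III). ∎

## Appendix C: Reduction to Functions of Bits

Write $P_{u,\epsilon,r}$ for the law of the bits in (5), and $P_u$ for the independent case $\epsilon=0$. Both lower bounds use families of problems with the following properties:

- The observations are determined by the bits, each held for $h$ steps, together with the actions and the initial phase.
- The actions and phase are independent of the bits and have a fixed law.
- One coordinate of the target equals a function $f(u)$. We consider only that coordinate.
- The family includes $P_u$ for every $u\in[\frac14,\frac34]$.

Bits are indexed backward from the most recent one. This does not change their law, because $Z$ is reversible.

**Lemma 3.** Suppose that a learner is consistent and forgets at rate $v$ on such a family. Put $\tilde v(N)=v((N-1)h+1)$. For all large $N$, there is $G_N:\{0,1\}^N\to\mathbb R$ such that, for every $P$ in the family,
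$$\|G_{2N}-G_N\|_{L^2(P)}\le\tilde v(N)+\tilde v(2N),\qquad |\mathbb E_PG_N-f(u)|\le\tilde v(N).\tag{9}$$

*Proof.* Include the actions and the phase in the seed $U$. For $n=(N-1)h+1$, the function $G_{t,n}$ then depends only on $U$ and the last $N$ bits. Let $\bar G_{t,N}$ be its mean over $U$.

Jensen's inequality gives the first bound in (9) for $\bar G_{t,2N}-\bar G_{t,N}$. Also, $|\mathbb E_P\bar G_{t,N}-\mathbb E_P\theta_t|\le\tilde v(N)$. By stationarity, the law of the last $N$ bits does not depend on $t$.

For fixed $N$, the averages $\frac1T\sum_{t=n}^T\bar G_{t,N}$ are bounded in the finite-dimensional space $L^2(P_{1/2})$. Along a diagonal subsequence they converge pointwise, for every $N$, to a limit $G_N$. Consistency and uniform integrability give $\mathbb E_P\bar\theta_T\to f(u)$. Averaging the two bounds over $t$ and passing to the limit proves (9). ∎

**Fourier notation.** Fix $u$ and put $\chi_i=(Y_i-u)/\sqrt{u(1-u)}$. The products $\chi_S=\prod_{i\in S}\chi_i$ are orthonormal under $P_u$. Let $\hat G(S)=\mathbb E_u[G\chi_S]$.

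The density of $P_{u+x\sqrt{u(1-u)}}$ relative to $P_u$ is $\prod_i(1+x\chi_i)$. Taking the coefficient of $x^2$ gives
$$\frac{d^2}{du^2}\mathbb E_uG=\frac2{u(1-u)}\sum_{|S|=2}\hat G(S),\qquad \frac2{u(1-u)}\le\frac{32}3.\tag{10}$$
Below, $N$ ranges over large powers of two, and $F_N(u)=\mathbb E_uG_N$.

## Appendix D: Proof of Theorem 2

**Part (I).** Let $\varepsilon_B=\|\frac1{|B|}\sum_{t\in B}X_t-X^*\|\le\zeta_B\sqrt{\nu/|B|}$.

If $\sqrt{|\mathcal S|}\,\varepsilon_B\le\xi_0/2$, every pair has empirical frequency at least $\xi_0/2$. The empirical transitions and rewards are then within $C\varepsilon_B$ of the true ones. The empirical Bellman optimality operator is a $\gamma$-contraction in the maximum norm, and it moves $q^*$ by at most $C\varepsilon_B$. So $\|g_B-q^*\|\le C\varepsilon_B$.

Otherwise, the same inequality holds because $g_B$ and $q^*$ are bounded. Thus (2) holds with $a=1/2$, $K=C\sqrt\tau$ and $\Psi=0$. Apply Theorem 1.

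**Part (II).** Take one state and two actions, chosen uniformly. The first pays an independent bit of mean $u$, and the second pays $1/2$. The optimal value of the second action is
$$f(u)=\frac12+\frac{\gamma}{1-\gamma}\max\Big\{u,\frac12\Big\}.$$
Let $V>\limsup_n\sqrt n\,v(n)$, and apply Lemma 3 with $h=1$. By (9), (10) and Cauchy–Schwarz over at most $2N^2$ pairs,
$$|F_{2N}''-F_N''|\le\tfrac{32}3\sqrt2\,N\cdot2V/\sqrt N .$$
Summing over scales gives $|F_N''|\le C'+73V\sqrt N$, with $C'$ independent of $N$.

Take the second difference of $f$ at $1/2$ with step $N^{-1/2}$. Since $|f-F_N|\le V/\sqrt N$,
$$\frac{\gamma}{1-\gamma}\cdot\frac1{\sqrt N}\le\frac{4V}{\sqrt N}+\frac{C'+73V\sqrt N}{N}.$$
Letting $N\to\infty$ gives $77V\ge\gamma/(1-\gamma)$. ∎

## Appendix E: Proof of Theorem 3

**The example satisfies Assumption 1.** For $t>s$, the action $A_t$ is a fresh sign. Therefore
$$\mathbb E[X_t|\mathcal F_s]=\Big(-\frac{1+3u_t}4,\ \frac{1+u_t}2\Big),$$
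where $u_t$ is the conditional mean of the bit in use at time $t$. For the $j$-th bit after the one in $S_{s+1}$, with $j\ge0$, we have $|u_t-u|\le r^j$. The sum in Assumption 1 is thus at most $h/(1-r)$, which is at most $2h$ when $r\le1/2$. Also $|A|\ge1/4\ge\sigma$.

Part (I) follows from a statement about arbitrary targets $f$.

**Lemma 4.** Suppose that (9) holds for all $u\in[\frac14,\frac34]$ and $\epsilon,r\in[0,\delta]$, with $\tilde v(N)\le V/N$ for large $N$. Then
$$|f(u+x)-2f(u)+f(u-x)|\le107\,Vx^2$$
whenever $u\pm x\in[\frac14,\frac34]$. In particular, $\tilde v(N)=o(1/N)$ is possible only if $f$ is affine.

*Proof.* Fix $u$. For a function $G$ of finitely many bits, group its second-order coefficients by lag:
$$\Gamma_d(G)=\sum_i\hat G(\{i,i+d\}),\qquad d\ge1 .$$
By (10), the total of these lag sums measures curvature in $u$. We will show that hidden dependence forces each of them to vanish in the limit.

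**Step 1: the lag sums converge.** If $G$ depends on $N$ bits, Cauchy–Schwarz and Parseval's identity give $\|\Gamma(G)\|_{\ell^2}\le\sqrt N\|G\|_{L^2(P_u)}$.

Put $H_N=G_{2N}-G_N$. By (9), $\|\Gamma(H_N)\|_{\ell^2}\le2\sqrt2\,V/\sqrt N$. So $\Gamma(G_N)$ has a limit $\Gamma^\infty$ in $\ell^2$, and
$$\|\Gamma(G_N)-\Gamma^\infty\|_{\ell^2}\le10V/\sqrt N.\tag{11}$$

**Step 2: the effect of hidden dependence.** On any finite set of bits, the density of $P_{u,\epsilon,r}$ relative to $P_u$ is
$$L=\mathbb E_Z\prod_i(1+\epsilon Z_i\chi_i)=\sum_S\epsilon^{|S|}\,\mathbb E\Big[\prod_{i\in S}Z_i\Big]\chi_S .$$
The expectation vanishes for odd $|S|$. For $S=\{i_1<\dots<i_{2j}\}$, it equals $r^{(i_2-i_1)+\dots+(i_{2j}-i_{2j-1})}$. For each fixed $G$, it follows that
$$\lim_{\epsilon\to0}\epsilon^{-2}\big(\mathbb E_{u,\epsilon,r}G-\mathbb E_uG\big)=\sum_d\Gamma_d(G)\,r^d.\tag{12}$$

To bound $L$ on $2N$ bits, specify an even set by its points $i_1,i_3,\dots$ and the gaps that follow them. Since $\sum_{d\ge1}r^{2d}\le1/3$,
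$$\mathbb E_uL^2\le\sum_j\binom{2N}j\Big(\frac{\epsilon^4}3\Big)^j\le e^{2N\epsilon^4/3}.$$

We claim that, for all $\epsilon\in(0,\delta]$,
$$\epsilon^{-2}\,|\mathbb E_{u,\epsilon,r}H_N-\mathbb E_uH_N|\le\sqrt{2N}\cdot4V/N.\tag{13}$$
If $2N\epsilon^4\le1$, then $\mathbb E_u(L-1)^2\le2N\epsilon^4$, and Cauchy–Schwarz gives (13). Otherwise $\epsilon^{-2}<\sqrt{2N}$, and each of the two means is at most $2V/N$ in absolute value by (9).

**Step 3: the limit is zero.** By (9), the means of $G_N$ under $P_{u,\epsilon,r}$ and $P_u$ both tend to $f(u)$. For a fixed large $N_0$, this says
$$0=\epsilon^{-2}(\mathbb E_{u,\epsilon,r}-\mathbb E_u)G_{N_0}+\sum_{N\ge N_0}\epsilon^{-2}(\mathbb E_{u,\epsilon,r}-\mathbb E_u)H_N .$$
The bound (13) is summable over powers of two. Letting $\epsilon\to0$, dominated convergence and (12) give
$$\sum_d\Gamma_d^\infty r^d=0\qquad\text{for all }r\in[0,\delta].$$
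A power series that vanishes on an interval has zero coefficients. Hence $\Gamma^\infty=0$.

**Step 4: curvature.** The sequence $\Gamma(G_N)$ has fewer than $N$ nonzero entries. By (11),
$$\Big|\sum_{|S|=2}\hat G_N(S)\Big|=\Big|\sum_d\Gamma_d(G_N)\Big|\le\sqrt N\,\|\Gamma(G_N)\|_{\ell^2}\le10V .$$
This holds at every $u\in[\frac14,\frac34]$. So (10) gives $|F_N''|\le107V$ on that interval. Since $F_N\to f$, the lemma follows. ∎

**Part (I).** Let $V>h^{-1}\limsup_n n\,v(n)$. Then $\tilde v(N)\le V/N$ for large $N$, and Lemma 4 gives $\max|f''|\le107V$.

In the example, $f''(u)=24/(1+3u)^3$, which exceeds $4.47$ at $u=1/4$. Thus $V>1/24$. For $\mathcal P(\tau)$, take $h=\lfloor\tau/2\rfloor\ge\tau/3$.

**Part (II).** Apply Lemma 3 to all the laws (5), with $h=1$. As $r\to1$, the law of $N$ bits under $P_{1/2,1/2,r}$ tends to $\frac12(P_{1/4}+P_{3/4})$. By (9),
$$2v(N)\ge\Big|\tfrac12f(\tfrac14)+\tfrac12f(\tfrac34)-f(\tfrac12)\Big|>\frac1{20}.\qquad∎$$

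**Remark 5 (Observed states).** Revealing the state does not avoid the $1/n$ barrier when the state space is large. For $h=1$, append to the state a fresh uniform index in $\{1,\dots,M\}$, and show the learner the state's name under an unknown labeling. Suppose that the learner is consistent, and that $v$ and the second-moment bound are uniform over $M$ and the labelings.

Choose the labeling uniformly at random. The indices in a fixed window are distinct with probability tending to one as $M\to\infty$. On that event, the names form a uniform tuple of distinct labels, independent of the bits. In the proof of Lemma 3, average over this tuple as well as over $U$. By Cauchy–Schwarz, (9) then holds up to errors that vanish as $M\to\infty$. A further diagonal limit gives (9), and Lemma 4 applies.

## Appendix F: Proof of Theorem 4

We show that Algorithm 1 satisfies (2) with $a=1$, $K=C\tau$ and
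$$\psi_t=-A^{-1}\big((\hat A_t-A)\theta^*+\hat b_t-b\big)=-A^{-1}(\hat A_t\theta^*+\hat b_t).$$
Fix $B$ and put $n=|B|$. We have $\|X_t\|\le D$ and $\|\theta^*\|\le D/\sigma$.

Restarting the trace changes it by at most $\bar\beta^j/(1-\bar\beta)$ after $j$ steps. So it changes every partial sum of $X_t$ in $I_B$ by at most a constant $C_1\ge1$. Put $\Omega=\mathrm{osc}(I_B)+C_1$. Every mean of $m$ consecutive restarted samples is then within $\Omega/m$ of $X^*$.

**Accuracy of $\mathtt{Solve}$.** Let $x^*=\theta^*$ in the first call and $x^*=-A^{-1}\Delta$ in the second. In both cases $\|x^*\|\le\varrho$, and in the first case $\varrho\ge1$. At iteration $i$,
$$\|\omega-A(x-x^*)\|\le2\varrho\Omega/m_i,\qquad \|d-A^\top A(x-x^*)\|\le4D\varrho\Omega/m_i .$$
The matrix $I-\alpha A^\top A$ has operator norm at most $\eta^2$, and the projection does not increase the distance to $x^*$. The output therefore satisfies
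$$\|x-x^*\|\le\eta^{2N}\varrho+\sum_{i<N}\eta^{2i}\,\frac{4\alpha D\varrho\Omega}{m_i}\le\frac{C\varrho\Omega}{n}.\tag{14}$$
The last step uses $m_i\ge(1-\eta)\eta^in/4$ for $i<N$, and $\eta^N<2/((1-\eta)n)$.

**Accuracy of $g_B$.** Let $\bar A,\bar b$ be the means of the restarted samples over $B$. By (14), $\|\theta^0-\theta^*\|\le C\Omega/n$. Write
$$\Delta=A(\theta^0-\theta^*)+(\bar A\theta^*+\bar b)+(\bar A-A)(\theta^0-\theta^*).$$
Each term has norm at most $C\Omega/n$, and the last also has norm at most $C\Omega^2/n^2$. Applying (14) to the second call gives $\|g_B-\theta^0+A^{-1}\Delta\|\le C\Omega^2/n^2$. Therefore
$$\big\|g_B-\theta^*+A^{-1}(\bar A\theta^*+\bar b)\big\|\le C\Omega^2/n^2 .$$

Undoing the restart changes the left side by at most $C/n$. Since $\Omega^2\le2\nu n\zeta_B^2+2C_1^2$, we obtain
$$\|g_B-\ell_B\|\le C\tau(1+\zeta_B^2)/n .$$
The projections also give $\|g_B\|\le C$.

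**Conclusion.** Theorem 1 now gives the forgetting bound, part (II), and the expansion in part (III), using $n_0\ge\tau$. Lemma 1 gives $\mathbb E\|\frac1T\sum_{t\le T}\psi_t\|^2\le C\tau/T$.

It remains to bound the cost. The first window of level $k$ opens after time $n_k$, so $\mathcal O(\log t)$ levels have started by time $t$. Each has at most three open windows and stores a bounded number of vectors. The matrix $\hat A_t$ has rank at most one, so multiplication by it or its transpose costs $\mathcal O(p)$. ∎
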